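# An O(log^{1−ε} n)-Approximation for Discrete Machine Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrete machine minimization, each of $n$ jobs has an explicit list of time intervals. One interval must be chosen for every job so that the largest number of chosen intervals with a common point is minimized. Randomized rounding of the natural linear program gives an $O(\log n/\log\log n)$-approximation. Chuzhoy, Guha, Khanna and Naor showed that this matches the integrality gap, and they improved the factor for jobs described by release dates and deadlines. For explicit lists we know of no better published factor, even when one machine suffices.

We give a randomized $O(\log^{1-\varepsilon}n)$-approximation for all instances of the discrete problem. It runs in expected polynomial time, and $\varepsilon>0$ is a very small absolute constant. A job whose sampled intervals are obstructed samples again from a conditioned fractional solution. The main ingredient is a rule that lets the jobs coordinate their conditionings although each sees only part of the history.

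## 1 Introduction

An instance of machine minimization has $n$ jobs, and job $j$ may run in any interval from a set $\mathcal I(j)$. A schedule picks one interval per job. Its *load* at time $t$ is the number of picked intervals containing $t$, and the number of machines it needs is its maximum load. Let OPT be the least possible number of machines.

In the *discrete* version, each $\mathcal I(j)$ is an arbitrary explicit list. In the *continuous* version, it consists of all intervals of a given length inside a given window.

Randomized rounding [9] approximates both versions within $O(\log n/\log\log n)$. Chuzhoy, Guha, Khanna and Naor [3] proved a matching integrality gap for the natural linear program. For the continuous version, they strengthened the program with recursively computed bounds for the jobs whose windows lie in a given time interval, and obtained the factor $O(\sqrt{\log n/\log\log n})$. Yaw [12] recently replaced the square root by a cube root.

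Both algorithms rely on a job being confined to one window. In the discrete version a job's intervals may be scattered over the whole line, and to our knowledge randomized rounding is still the best published algorithm. Chuzhoy and Naor [5] proved $\Omega(\log\log n)$-hardness for this version and for congestion minimization in directed graphs. For the latter problem, randomized rounding was later shown to be optimal [4]. (These hardness results assume that NP has no randomized quasi-polynomial algorithms.) It is therefore natural to ask whether randomized rounding is also optimal for discrete machine minimization.

**Results and Techniques:** We show that it can be beaten by a power of $\log n$.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ and a randomized algorithm that, in expected polynomial time, schedules any instance of discrete machine minimization on $O(\log^{1-\varepsilon}n)\cdot\mathrm{OPT}$ machines.*

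The improvement is asymptotic. We have not optimized $\varepsilon$, and the value our proof gives is below $10^{-50}$.

The difficult case is when OPT is at most a small power $k$ of $\log n$. A family of intervals without nesting can be rounded with additive error 2. So we look for a fractional schedule whose support has no long nested chain. Every job samples some intervals. If a sample falls inside a long chain of other samples, the job records the obstruction. It then samples again, from a fractional solution conditioned on certain earlier obstructions being occupied by jobs.

Each obstruction consists of roughly $(\log n)/B$ samples, where $B$ is another small power of $\log n$. With high probability, no job ever depends on $B$ obstructions. This alone still permits chains of length about $\log n$. The gain comes from showing that $B^{1-\delta}$ obstructions cannot be nested, for a constant $\delta>0$. If they were, one conditioning would include $k+1$ of them, which is impossible on $k$ machines. To force this, the jobs must choose their conditionings consistently, without knowing which obstructions will end up nested. We isolate this as a problem about partial orders (Theorem 2).

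Several tools are borrowed. Forbidding nested configurations is the idea of [3]. Our conditional variables are in the style of Sherali and Adams [11], and we avoid solving a full hierarchy by the round-or-cut method [2]. The probabilistic analysis is a witness argument in the spirit of [8], and the grouping of rounds follows the logarithmic method of [1]. The problem in Theorem 2 resembles on-line chain partitioning of up-growing orders [6], except that an element sees only its own predecessors.

**Organization:** Section 2 gives the linear programs. Section 3 gives the rounding procedure and derives Theorem 1 from Theorem 2, which is proved in Section 4. The Appendix contains the preprocessing and the use of the ellipsoid method.

## 2 Linear Programming Formulations

An *option* is an interval together with the job whose list contains it. By Claim 10 in the Appendix, we may assume that there are $N\le n^3$ options, and that they are closed intervals with distinct endpoints $0,\dots,2N-1$. A *point* always means one of these endpoints.

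We assume that $N$ exceeds a sufficiently large constant, since otherwise exhaustive search applies. Logarithms are to base 2. For a vector $x$ and a set $F$ of options, $x(F)=\sum_{I\in F}x(I)$ is the *mass* of $F$. The set of options containing $t$ is denoted by $\mathcal C(t)$.

Let $\delta$ be the constant of Theorem 2, and let $B$ be the largest power of $2^{21}$ with $B^{12}\le\log N$. Put
$$k=\lfloor B^\delta\rfloor,\qquad \theta=N^{-1/B^3},\qquad \eta=\theta^{2B+1}\ge N^{-3/B^2}.$$

The natural relaxation (LP1) for $k$ machines is
$$x\ge0,\qquad x(\mathcal I(j))=1\ \ \forall j,\qquad x(\mathcal C(t))\le k\ \ \forall t.$$

We next define the events on which we condition. A *dyadic range* is a set $\{i2^h,\dots,(i+1)2^h-1\}$. Fix two dyadic ranges, and consider the options with left endpoint in the first and right endpoint in the second. If this set is nonempty and its intervals have a common point, it is a *band*. A band *lies over* each such common point.

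Every option belongs to $O(\log^2N)$ bands. If $X$ is an option, and $X'$ is an option or the whole line, then
$$\mathcal R(X,X')=\{I: X\subsetneq I\subsetneq X'\}$$
is a disjoint union of $O(\log^2N)$ bands. Each of them lies over every point of $X$.

A *pattern* is a set of bands. It stands for the event that the schedule uses an option from each of these bands. For a family $\mathcal A$ of patterns that contains $\emptyset$, the program LP2($\mathcal A$) has a scalar $p_A$ and a vector $y^A$ for every $A\in\mathcal A$:

$$\begin{aligned}
&p_\emptyset=1,\quad y^\emptyset=x,\quad 0\le y^A\le x &&\forall A &&(1)\\
&y^A(\mathcal I(j))=p_A &&\forall A,\ j &&(2)\\
&y^A(\mathcal C(t))\le k\,p_A &&\forall A,\ t &&(3)\\
&y^A(E)\ge p_A &&\forall A,\ E\in A &&(4)\\
&k\,p_{A\cup\{E\}}\ge y^A(E) &&\text{whenever } A,\ A\cup\{E\}\in\mathcal A. &&(5)
\end{aligned}$$

Every integral schedule $x$ on $k$ machines extends to a solution: let $p_A$ indicate the event $A$, and let $y^A=p_Ax$. Constraint (5) holds because the schedule uses at most $k$ options of a band. Constraints (3) and (4) give the following.

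**Claim 1.** *If $p_A>0$, then $A$ does not contain $k+1$ pairwise disjoint bands lying over a common point.*

We will use only polynomially many patterns, chosen according to a solution $x$ of (LP1). A job is *heavy in* an option $X$ if its options contained in $X$ have $x$-mass at least $\eta$. Let $\mathcal F(X,X')$ be the set of options that contain $X$ and whose job is heavy in $X'$. We say that $X'$ is *near* $X$ if $x(\mathcal F(X,X'))\ge\eta$.

**Claim 2.** *For each point $t$ we can compute a set $Q(t)$ of at most $k/\eta^2$ points with the following property. If $t\in X$ and $X'$ is near $X$, then $X'$ contains a point of $Q(t)$.*

**Proof:** Give each option $I$ of job $j$ the weight $x(I)\cdot x(\mathcal I(j)\cap\mathcal C(t))$. The total weight is at most $k$. Scan the options by left endpoint. Whenever the cumulative weight reaches a new positive multiple of $\eta^2$, put the current left endpoint in $Q(t)$.

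If $t\in X$ and $X'$ is near $X$, the options contained in $X'$ have weight at least $\eta\cdot x(\mathcal F(X,X'))\ge\eta^2$. So a point of $X'$ is picked. □

Let $Q^*(t)$ be the set of points reachable from $t$ in at most $B$ steps, where a step goes from a point $t'$ to a point of $Q(t')$. Call a band *large* if its $x$-mass is at least $\eta$. Let $\mathcal A(x)$ consist of all patterns $A$ of at most $B$ large bands such that, for some point $t$, every band of $A$ lies over a point of $Q^*(t)$.

At most $\kappa=O(k\log^2N/\eta)$ large bands lie over any one point. Hence
$$|\mathcal A(x)|\le 2N\bigl(1+\kappa(2k/\eta^2)^B\bigr)^B\le N^{7+o(1)}\le N^8,$$
and $\mathcal A(x)$ can be listed in polynomial time.

**Note:** Claim 11 in the Appendix shows that, in polynomial time, we can either certify $\mathrm{OPT}>k$ or find a vector $x$ together with a solution of LP2($\mathcal A(x)$).

## 3 The Rounding Procedure

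We first state the rule by which jobs choose their patterns.

A *history* is a finite partially ordered set of *nodes*, in which each node $u$ may have a *parent* $\pi(u)<u$. Nodes carry distinct labels, used only to break ties. Write $D(u)=\{v:v<u\}$. Every down-closed subset of a history is again a history. The *lineage* of $u$ is the set $\{u,\pi(u),\pi(\pi(u)),\dots\}$, and its size is the *level* of $u$. The words ancestor and descendant refer to the parent relation.

A *selection rule* assigns an element $\mathrm{sel}(V)\in V\cup\{\bot\}$ to each history $V$ with fewer than $B$ nodes. For larger $V$ we put $\mathrm{sel}(V)=\bot$. The *thread* of a node is defined by
$$\mathrm{Th}(u)=\{u\}\cup\mathrm{Th}(\mathrm{sel}(D(u))),\qquad \mathrm{Th}(\bot)=\emptyset.$$
So each node extends the thread of at most one predecessor, which is chosen without knowing the node's parent.

**Theorem 2.** *There is an absolute constant $\delta\in(0,1)$ such that, for every sufficiently large power $B$ of $2^{21}$, some selection rule computable in time polynomial in $B$ has the following property. In every history with at most $B$ nodes, every lineage with at least $B^{1-\delta}$ nodes shares more than $B^\delta$ nodes with some thread.*

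We prove Theorem 2 in Section 4. Here we use its rule to round a solution of LP2($\mathcal A(x)$). Put
$$b=1+\log B,\qquad s=2B^5,\qquad c=\lceil b^2(\log N)/B\rceil,\qquad H=2bc.$$

A pattern $A\in\mathcal A(x)$ is *admissible* if $p_A\ge\theta^{2B}$. All random choices are made in advance and stored in a table. For each admissible $A$, each round $r\in\{0,\dots,B\}$ and each job $j$, the table has a *batch* $(A,r,j)$ of $s$ *entries*. Each entry is an independent random option of $j$ with distribution $y^A/p_A$. Entries that the procedure draws are called *samples*, and they are never discarded. A *chain* is a sequence of samples whose intervals are strictly nested.

The procedure builds a history. Each node $u$ has an interval $X_u$, a band $E_u$, and the pattern $A_u=\{E_v:v\in\mathrm{Th}(u)\}$. We put $A_\bot=\emptyset$. Each job $j$ keeps a set $R(j)$ of nodes, its *record*.

> **PROCEDURE RESAMPLE**
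>
> Initially all records are empty and all jobs are active. For $r=0,1,\dots,B$:
>
> 1. Each active job $j$ forms its *view* $V$. This is the union of the sets $\{u\}\cup D(u)$ over all $u\in R(j)$ such that $j$ is heavy in $X_u$. The job draws the batch $(A_{\mathrm{sel}(V)},r,j)$. Each sample $\sigma$ of this batch permanently stores $R(\sigma)=R(j)$ and $V(\sigma)=V$.
> 2. A new sample $\sigma$ is *special* if it contains an endpoint of $X_u$ for some $u\in R(\sigma)$. Otherwise, it is *void* if it lies inside some $X_u$, $u\in R(\sigma)$, in which its job is not heavy. All other samples are *ordinary*.
> 3. The *parent* of a new ordinary sample $\sigma$ is a node of highest level among the nodes $u\in R(\sigma)$ with $\sigma\subset X_u$. The *level* of $\sigma$ is one more than that of its parent. If there is no such node, $\sigma$ has level 1 and no parent.
> 4. An ordinary sample $\sigma$ is *blocked* if there is a chain $\Gamma$ of $H$ ordinary samples of its level, all strictly containing $\sigma$. A job *fails* if its latest batch has a blocked sample. If no job fails, stop.
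> 5. Each failing job $j$ picks such a pair $\sigma,\Gamma$, and obtains a node $u$ and a chain $\Pi$ as described below. It sets
> $$R(j):=\{u\}\cup\bigcup_{\tau\in\{\sigma\}\cup\Gamma\cup\Pi}R(\tau).$$
> The failing jobs are the active jobs of the next round.

**The node of a failure.** Let $W$ be a dyadic range of rounds whose draws are complete, and let $\ell$ be a level. We fix, once and for all, a forest on the ordinary level-$\ell$ samples drawn during $W$. The depth of a sample is the length of the longest chain of these samples in which it is innermost. A sample of depth $d>1$ is attached to a sample of depth $d-1$ that strictly contains it.

The rounds $0,\dots,r$ form a union of at most $b$ dyadic ranges. So one such range $W$ contributes at least $2c$ samples to $\Gamma$, and the innermost of them has depth at least $2c$ in the forest of $W$. Let $\Pi=(\tau_1\supsetneq\dots\supsetneq\tau_{2c})$ be the first $2c$ samples on the path from the root to this sample. All of them contain $\sigma$.

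The node of the failure is $u=(W,\tau_{c+1})$, and $X_u$ is the interval of $\tau_{c+1}$. We call $\tau_{c+1},\dots,\tau_{2c}$ the *evidence* of the failure.

**Creating a node.** Different failures may yield the same node $u$. When $u$ first occurs, we choose a *suitable* sample $\tau\in\{\tau_1,\dots,\tau_c\}$. Let $A$ be the pattern of $\tau$, and let $X'$ be the interval of its parent, or the whole line if it has none. The sample is suitable if:

* (i) $y^A(\mathcal R(X_u,X'))>\theta p_A$;
* (ii) $X_v$ is near $X_u$ for every $v\in R(\tau)$ such that the job of $\tau$ is heavy in $X_v$.

We set $D(u)=V(\tau)$, and give $u$ the parent of $\tau$. This parent lies in $V(\tau)$ because $\tau$ is ordinary. Thus $u$ has the same level as $\sigma$. We let $E_u$ be a band of largest $y^A$-mass in the decomposition of $\mathcal R(X_u,X')$. Since $A=A_{\mathrm{sel}(D(u))}$, we have $A_u=A\cup\{E_u\}$.

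By induction, views and records are down-closed, and $V(\sigma)\subseteq R(\sigma)$ for every sample. Indeed, the node of a failure enters a record together with the record of its suitable sample.

### 3.1 Properties of the Table

A *witness* consists of the following objects.

* A point $t$, and distinct entries $e_1,\dots,e_h$ with $h\le4B^2$. Each $e_i$ contains $t$, or contains the left endpoint of an earlier entry, or belongs to the same job as an earlier entry. Let $Z$ be the set of their left endpoints.
* A set $\mathcal E$ of at most $2B$ large bands, each lying over a point of $Z$.
* A set $\mathcal P$ of at most $2B$ admissible patterns, each a subset of $\mathcal E$, that includes the patterns of $e_1,\dots,e_h$.

We further require that at least $Bc/b$ entries with patterns in $\mathcal P$ contain a point of $Z$.

**Claim 3.** *With probability at least $1-3/N$, all of the following hold.*

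* *(T1) For every admissible $A$ and every point $t$, at most $20\log N$ entries with pattern $A$ contain $t$.*
* *(T2) Let $A$ be admissible. Let $F$ be a set $\mathcal R(X,X')$, a set $\mathcal F(X,X')$, or the set of options of one job contained in an option $X$. If $y^A(F)\le\theta p_A$, then fewer than $B^4$ entries with pattern $A$ lie in $F$.*
* *(T3) There is no witness.*

By (1) and the choice of $\eta$, the hypothesis of (T2) holds whenever $x(F)<\eta$.

**Proof:** We use the Chernoff bound in this form: a sum of independent 0/1 variables with mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$.

In (T1), the mean is at most $(B+1)sk\le\log N$ by (3). There are at most $2N^9$ pairs $(A,t)$, so (T1) fails with probability at most $1/N$.

In (T2), the mean is at most $(B+1)s\theta\le\theta^{1/2}$. So $B^4$ entries lie in $F$ with probability at most $\theta^{B^4/2}=N^{-B/2}$. There are $O(N^{10})$ pairs $(A,F)$, so (T2) fails with probability at most $1/N$.

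For (T3), fix $t$ and $h$, and consider the possible values $I_1,\dots,I_h$ of the entries. Given $I_1,\dots,I_{i-1}$, the candidates for $I_i$ have $x$-mass at most $ik+(i-1)$. Therefore
$$\sum_{I_1,\dots,I_h}\ \prod_i x(I_i)\le(2hk)^h=N^{o(1)}.$$
Given these values, there are at most $(1+h\kappa)^{2B}$ choices for $\mathcal E$ and $2^{O(B^2)}$ choices for $\mathcal P$. There are then at most $(2B(B+1)s)^h$ choices for the positions of the entries in the table. The product of these numbers is $N^{o(1)}$.

Fix all these choices. By (1), the entries take the prescribed values with probability at most
$$\theta^{-2Bh}\prod_i x(I_i)\le N^8\prod_i x(I_i).$$
The other entries are independent of this event. By (3), the expected number of them that have a pattern in $\mathcal P$ and contain a point of $Z$ is at most
$$2B(B+1)s\,hk\le32B^{10}\le\log N.$$
A witness needs at least $Bc/b-h\ge(b-1)\log N$ of them. This has probability at most $N^{-(b-1)}\le N^{-21}$. Summing over all choices, including $t$ and $h$, gives at most $N^{9+o(1)-21}\le1/N$. □

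### 3.2 Analysis of the Procedure

From now on, assume (T1)–(T3).

**Claim 4.** *The following hold throughout the procedure.*

* *(a) For every point $t$, the records of all samples containing $t$ have fewer than $B$ nodes in their union.*
* *(b) Every new node $u$ has a suitable sample. Moreover, $E_u$ is large, $A_u\in\mathcal A(x)$, and $p_{A_u}\ge\theta^{2|\mathrm{Th}(u)|}\ge\theta^{2B}$.*

**Proof:** We use induction on the rounds. Part (b) for earlier rounds shows that the batches requested in the current round exist.

*Part (a).* The samples used in one update in Step 5 have a common point. So by (a) for earlier rounds, every record has at most $B$ nodes. Suppose (a) now fails at $t$. Add the records of samples containing $t$ one at a time, until their union $U$ satisfies $B\le|U|<2B$.

Let $u\in U$, and take one of these samples $\sigma$ with $u\in R(\sigma)$. It was drawn just after a failure of its job, at some blocked sample $\sigma'$. Either $u$ is the node of that failure, or $u\in R(\tau)$ for a sample $\tau$ used in its update. In the second case, $\tau$ contains $\sigma'$ and was drawn in an earlier round than $\sigma$, and we repeat the argument with $\tau$.

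After listing at most $2B$ samples $\sigma,\sigma',\tau,\dots$, we reach the blocked sample of a failure $f_u$ whose node is $u$. All listed samples, and all evidence samples of $f_u$, have records contained in $U$.

Concatenate these lists over all $u\in U$, keeping only first occurrences. This gives a sequence $e_1,\dots,e_h$ as in the definition of a witness. Let
$$\mathcal E=\{E_u:u\in U\},\qquad \mathcal P=\{\emptyset\}\cup\{A_u:u\in U\}.$$
Each $E_u$ lies over the left endpoint of the blocked sample of $f_u$. Since $U$ is down-closed, each $A_u$ is a subset of $\mathcal E$. Every sample whose record is contained in $U$ has its pattern in $\mathcal P$.

The $c$ evidence samples of $f_u$ contain its blocked sample, and hence a point of $Z$. A sample lies in at most $b$ forests. In each of them, it determines the sample of depth $c+1$ on its path from the root. So it is evidence for at most $b$ distinct nodes, and there are at least $Bc/b$ distinct evidence samples. We have built a witness, contradicting (T3).

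*Part (b).* The samples $\tau_1,\dots,\tau_c$ contain $X_u$. By (a), their records have fewer than $B$ nodes in all. So they use at most $B$ patterns $A$ and at most $B$ parent intervals $X'$.

A sample that violates (i) lies in $\mathcal R(X_u,X')$. By (T2), there are fewer than $B^4$ such samples for each pair $(A,X')$. A sample that violates (ii) because of $v$ lies in $\mathcal F(X_u,X_v)$, a set of $x$-mass less than $\eta$. Again there are fewer than $B^4$ such samples for each pair $(A,v)$. Since $c>2B^6$, some sample is suitable.

By (a), $|\mathrm{Th}(u)|\le|D(u)|+1\le B$. By (i) and the induction hypothesis,
$$x(E_u)\ \ge\ y^A(E_u)\ \ge\ \frac{\theta p_A}{O(\log^2N)}\ \ge\ k\theta^2p_A\ \ge\ k\theta^{2|\mathrm{Th}(u)|}.\tag{6}$$
In particular, $E_u$ is large.

Next we show that, for every point $t\in X_u$ and every $v\in D(u)$, the interval $X_v$ contains a point reachable from $t$ in at most $|D(u)|$ steps. By (ii), $v\in\{w\}\cup D(w)$ for some $w\in D(u)$ with $X_w$ near $X_u$. By Claim 2, $X_w$ contains a point of $Q(t)$. Since $|D(w)|<|D(u)|$, the assertion follows by induction.

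So every band of $A_u$ lies over a point of $Q^*(t)$, and $A_u\in\mathcal A(x)$. Now (5) and (6) give the bound on $p_{A_u}$. □

**Claim 5.** *The procedure stops before round $B$, and every ordinary sample has level at most $T=\lceil B^{1-\delta}\rceil$.*

**Proof:** We show by induction that a sample drawn in round $r$ has at least $r$ nodes in its record. The first assertion then follows from Claim 4(a).

Consider a failure in round $r$, with blocked sample $\sigma$, chain $\Gamma$ and node $u$. Some $\tau\in\{\sigma\}\cup\Gamma$ was drawn in round $r$, since otherwise the job would already have replaced its batch. The sample $\tau$ is ordinary, meets $X_u$, and has the same level as $u$. If $u$ were in $R(\tau)$, then $\tau$ would lie inside $X_u$ and would have a higher level than $u$. So $u\notin R(\tau)$, and the new record has at least $r+1$ nodes.

Now suppose that a node $u$ has level at least $B^{1-\delta}$. Apply Theorem 2 to the history $\{u\}\cup D(u)$. It gives a node $w$ whose thread contains at least $k+1$ nodes of the lineage of $u$.

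The intervals of this lineage are nested. The band of a node $v$ in it consists of options strictly between $X_v$ and the interval of its parent (or the whole line). So these bands are pairwise disjoint, and they all lie over the points of $X_u$. Since $p_{A_w}>0$, this contradicts Claim 1. Hence all nodes have level less than $B^{1-\delta}$, and the second assertion follows. □

**Theorem 3.** *Given $x$ and a solution of LP2($\mathcal A(x)$), we can schedule all jobs on $O(b^3B^{-\delta}\log N)$ machines in expected polynomial time.*

**Proof:** Run the procedure, and consider the last batch of each job. By (T2) and Claim 4(a), it has fewer than $B\cdot B^4=s/2$ void samples. Spread the job uniformly over its other samples.

The samples containing any one point use at most $B$ patterns. So by (T1), this fractional schedule has load at most
$$z=\frac2s\cdot20B\log N=\frac{20\log N}{B^4}.$$

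We divide the samples of its support into classes.

* A special sample $\sigma$ is classified by an endpoint that it contains of some $X_u$ with $u\in R(\sigma)$. Each such class has total weight at most $z$. By Claim 4(a), fewer than $2B$ of these classes have a sample containing any given point.
* An ordinary sample is classified by its level, and by the length of the longest chain of ordinary samples of that level that strictly contain it. It is not blocked, so there are at most $TH$ such classes. No two samples of one class are strictly nested.

Sort each class by left endpoint. The prefixes of the classes form one laminar family, and the sample sets of the jobs form another. The incidence matrix of a union of two laminar families is totally unimodular [10]. So in polynomial time we can choose one sample per job such that the number chosen from each prefix is the floor or the ceiling of its weight.

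In an ordinary class, the samples containing a point $t$ are consecutive. The class therefore exceeds its fractional load at $t$ by at most 2. A special class contributes at most $z+1$. The total load is at most
$$z+2TH+2B(z+1)=O(b^3B^{-\delta}\log N).$$

One run takes polynomial time. If it gets stuck or misses this bound, we restart with a new table. By Claim 3, the expected number of runs is $O(1)$. □

**Proof of Theorem 1:** Apply Claim 11. If it returns a solution, use Theorem 3.

Otherwise $\mathrm{OPT}>B^\delta$. In this case, compute a fractional schedule of minimum load $z^*\le\mathrm{OPT}$. Round it independently [9], repeating until the load is at most $6z^*+2\log N$. By the Chernoff bound, each attempt succeeds with probability at least $1-2/N$.

In both cases, the approximation factor is $O(b^3B^{-\delta}\log N)$. Since $B=\Theta(\log^{1/12}N)$ and $N\le n^3$, the theorem holds with $\varepsilon=\delta/13$. □

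## 4 The Selection Rule

In this section we prove Theorem 2. Let $m=2^{21}$ and $B=m^K$, and fix a history with at most $B$ nodes.

We define a random walk that moves down the history, and show that from some starting node it visits a long lineage many times. The rule maintains distributions over threads that imitate this walk.

### 4.1 Blocks and Clocks

The whole history is the *block* of rank $K$. It has the *clock* $\varphi_K(u)=|D(u)|$. A block $\beta$ of rank $h\ge1$ has $m$ children of rank $h-1$:
$$\beta_i=\{u\in\beta:\ im^{h-1}\le\varphi_h(u)<(i+1)m^{h-1}\},\qquad 0\le i<m.$$
The clock of $\beta_i$ is
$$\varphi_{h-1}(u)=\tfrac34\,|D(u)\cap\beta_i|+\tfrac14\bigl(\varphi_h(u)-im^{h-1}\bigr).$$
Thus a clock counts predecessors, but discounts those outside the current block.

**Claim 6.** *On a block $\beta$ of rank $h$ we have $\varphi_h<m^h$, and $\varphi_h(u)-|D(u)\cap\beta|$ is nonnegative and nondecreasing in $u$. In particular, for $v<u$ in $\beta$,*
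$$\varphi_h(u)-\varphi_h(v)\ \ge\ |(D(u)\setminus D(v))\cap\beta|\ \ge\ 1.\tag{7}$$

**Proof:** The claim holds for $h=K$. Suppose it holds for $\beta$. On $\beta_i$, put
$$\psi(u)=\varphi_h(u)-im^{h-1}-|D(u)\cap\beta_i|.$$
This function is nondecreasing by (7). It is nonnegative at the minimal nodes of $\beta_i$, and hence everywhere on $\beta_i$. Finally,
$$\varphi_{h-1}(u)=|D(u)\cap\beta_i|+\psi(u)/4\ \le\ \varphi_h(u)-im^{h-1}<m^{h-1}.\qquad\square$$

By (7), blocks are *convex*: a node between two nodes of a block belongs to that block. Also, if $v<u$ lie in the same child $\beta_i$, then
$$\varphi_{h-1}(u)-\varphi_{h-1}(v)=\tfrac34\,|(D(u)\setminus D(v))\cap\beta_i|+\tfrac14\bigl(\varphi_h(u)-\varphi_h(v)\bigr).\tag{8}$$

**The walk.** Let $u$ be a node with $D(u)\ne\emptyset$. Let $\beta$ be the block of least rank that contains $u$ and meets $D(u)$. From $u$, the walk steps to a uniformly random node of $D(u)\cap\beta$. It stops at a node without predecessors.

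### 4.2 Definition of the Rule

Put $g=1+2^{-169}$, and fix a rational $\delta$ with $0<\delta\le(\log_m g)/91$. Let
$$\lambda=\lceil\delta K\rceil+1,\qquad \rho=16m^{-\lambda},\qquad M=(K+1)m^\lambda.$$
For large $K$ we have $\lambda\le K$.

For $0\le i\le K-\lambda$, an *$i$-segment* consists of a node $z$ whose level is divisible by $m^i$, together with its $m^i-1$ nearest ancestors. We call $z$ its *last* node. The segments contained in one lineage form a laminar family. A node $u$ *protects* this segment if both of the following hold:

* $u$ and $z$ lie in the same block of rank $i+\lambda$;
* $D(u)$ contains a descendant of $z$ whose level exceeds that of $z$ by $m^i$.

A node $u$ protects fewer than $M$ segments. To see this, fix $i$. For each protected $i$-segment, take the $m^i$ nodes after $z$ on the way to the required descendant. These sets are disjoint for distinct $z$. By convexity, they consist of predecessors of $u$ in its block of rank $i+\lambda$. By Claim 6, there are fewer than $m^{i+\lambda}$ such predecessors. So $u$ protects fewer than $m^\lambda$ segments for each $i$.

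We now define, recursively, a distribution $\mu_u$ on $D(u)\cup\{u,\bot\}$. The *score* of a set $S$ under a distribution is the expectation of $|\mathrm{Th}(v)\cap S|$ for $v$ drawn from it.

1. Let $\bar\mu$ be the average of $\mu_{u'}$ over one step $u\to u'$ of the walk. If $D(u)=\emptyset$, let $\bar\mu$ be concentrated on $\bot$.
2. Find a distribution $\tilde\mu$ on $D(u)\cup\{\bot\}$, with at most $M$ atoms, that gives every segment protected by $u$ the same score as $\bar\mu$ does. A basic feasible solution of these linear conditions has this property.
3. Let $\mathrm{sel}(D(u))$ be a heaviest atom of $\tilde\mu$. Obtain $\mu_u$ from $\tilde\mu$ by moving probability $1/M$ from this atom to $u$.

All ties are broken deterministically by the labels. The blocks containing $u$, the step from $u$, and the segments protected by $u$ depend only on the history $D(u)$. So $\mathrm{sel}(V)$ is well defined for every $V$ with $|V|<B$: adjoin a node $u$ with $D(u)=V$.

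Each node contributes one factor with $\mathrm{poly}(B)$ bits to a common denominator of all the distributions. The rule is therefore computable in time polynomial in $B$.

Fix a lineage $\Lambda$. A node *guards* $v\in\Lambda$ if it protects a segment $S$ with $v\in S\subseteq\Lambda$. Let $G(u,v)$ be the probability that the walk from $u$ visits $v$ and that every node visited before $v$ guards $v$. In particular, $G(v,v)=1$.

**Claim 7.** *Let $S$ be $\Lambda$ or a segment contained in $\Lambda$. Suppose that $u$ protects $S$, or that $u$ protects no segment $S'$ with $S\subsetneq S'\subseteq\Lambda$. Then the score of $S$ under $\mu_u$ is at least $\frac1M\sum_{v\in S}G(u,v)$.*

**Proof:** We use induction on $|D(u)|$.

Suppose first that $u$ protects the $i$-segment $S$ with last node $z$. Since $u\notin S$, Step 3 does not change the score of $S$. So this score is the average of the scores of $S$ under $\mu_{u'}$, over the steps $u\to u'$.

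Each such $u'$ satisfies the hypothesis for $S$. Indeed, suppose $u'$ protects a larger segment containing $S$. Then $D(u')$ contains a descendant of $z$ that is $m^i$ levels beyond it. Also $z<u'<u$, so by convexity $u'$ shares its block of rank $i+\lambda$ with $z$. Hence $u'$ protects $S$. The bound follows by induction, since for $v\in S$ the value $G(u,v)$ is the average of $G(u',v)$.

Suppose now that $u$ does not protect $S$. Every $v\in S\setminus\{u\}$ with $G(u,v)>0$ lies in a protected segment contained in $\Lambda$. By laminarity and the hypothesis, this segment is contained in $S$. The maximal such segments are disjoint and avoid $u$, and the first case applies to each of them. If $u\in S$, it adds $1/M$ to the score. Summing these contributions proves the claim. □

### 4.3 Analysis of the Walk

A *piece* of rank $h$ is a nonempty set $C=\Lambda\cap\beta$, where $\beta$ is a block of rank $h$. By convexity, it consists of consecutive nodes of $\Lambda$. By (7), $|C|\le m^h$. Its *excess* is $|C|/m^h-\rho$. Define
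$$\Phi(C)=\sum_{u\in\beta,\ u\le\max C}\ \ \sum_{v\in C}G(u,v).$$
Then $\Phi(C)\ge|C|$. Also, $\Phi(C)$ is at least the sum of $\Phi$ over the pieces in the children of $\beta$.

**Claim 8.** *A piece $C$ of rank $h$ with excess $e>0$ satisfies $\Phi(C)\ge g^{h-4}\,m^h\,e^{88}$.*

**Proof:** We use induction on $h$. Write $q=|C|$ and $L=m^h$.

If $h\le4$ or $q/L\le2^{-h/8}$, the claimed bound is at most $q$, and we are done.

Suppose next that, for some $d\ge1$, a piece of rank $h-d$ inside $C$ has excess at least $2^{d/4}e$. The induction hypothesis for that piece gives
$$\Phi(C)\ge g^{h-d-4}\,m^{h-d}\,2^{22d}\,e^{88}.$$
This suffices, because $2^{22}=2m\ge gm$.

We may therefore assume that $h\ge5$, that $q/L>2^{-h/8}$, and that the following holds for all $1\le d\le h$:
$$\text{every piece of rank } h-d \text{ in } C \text{ has excess at most } 2^{d/4}e.\tag{9}$$
Such a piece then has at most $2^{d/4}(q/L)\,m^{h-d}$ nodes. Note also that $q\ge m^4$. We need the following fact, which is proved below.

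**Claim 9.** *Under these assumptions, if $z<z'$ are nodes of $C$ that are $t$ steps apart, then at least $2^{-14}(t/q)^2L$ nodes $u$ satisfy $z\le u<z'$.*

Let $e_i=|\Lambda\cap\beta_i|/m^{h-1}-\rho$ for $0\le i<m$. These numbers have average $e$, and each is at most $2^{1/4}e$. So at least $0.7m$ children have $e_i\ge e/2$. Each of these children holds at least $q/(2m)$ nodes of $C$.

Let $\beta'$ and $\beta''$ be the first and the last such child, with pieces $C'$ and $C''$. At least $q/3$ nodes of $C$ lie between $C'$ and $C''$. Choose one of them, $z^*$, that is at least $q/8$ steps away from both pieces. Put
$$y=\max C'',\qquad Y=\{u\in\beta'':u\le y\}.$$
We record three facts about $Y$.

*The set $Y$ is large.* Claim 9, applied to the two ends of $C''$, gives $|Y|\ge2^{-14}(4m)^{-2}L=2^{-60}L$.

*Every $u\in Y$ satisfies $u>z^*$.* By Claim 9, at least $2^{-20}L$ nodes $w$ satisfy $z^*\le w<y$. If $u\not>z^*$, none of them lies in $D(u)$. Then (7) gives $\varphi_h(y)-\varphi_h(u)\ge2^{-20}L>L/m$. This is impossible, since $u$ and $y$ lie in the same child.

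*Every $u\in Y$ guards every $v\in C'$.* Let $i=\max(0,h-\lambda)$. Since $q>\rho L$ and $q\ge16$, we have $2m^i\le q/8$. So the $i$-segment of $\Lambda$ containing $v$ exists, and both it and the next $m^i$ nodes of $\Lambda$ precede $z^*$. All these nodes lie in $D(u)$. The last node of the segment lies in $\beta$ by convexity, and $i+\lambda\ge h$. Hence $u$ protects the segment.

Now start the walk at a node $u\in Y$. It stays in $Y$ until it reaches a minimal node $u_0$ of $\beta''$. It then steps to a uniform node of $D(u_0)\cap\beta$. This set has fewer than $L$ nodes. Since $u_0>z^*$, it includes every starting node counted in $\Phi(C')$. Hence
$$\sum_{v\in C'}G(u,v)\ge\Phi(C')/L.$$
These terms are counted in $\Phi(C)$, but not in the sum belonging to any child. Summing over $u\in Y$ gives an extra $2^{-60}\Phi(C')$. By induction and Jensen's inequality,
$$\begin{aligned}
\Phi(C)&\ge g^{h-5}m^{h-1}\Bigl(\sum_i\max(e_i,0)^{88}+2^{-60}(e/2)^{88}\Bigr)\\
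&\ge g^{h-5}m^he^{88}\bigl(1+2^{-169}\bigr)=g^{h-4}m^he^{88}.\qquad\square
\end{aligned}$$

**Proof of Claim 9:** The idea is that if few nodes lay between $z$ and $z'$, the clocks would squeeze this part of $C$ into few blocks, contradicting (9).

Let $z=z_0<z_1<\cdots$ be consecutive nodes of $C$, and let $P(t)=|\{u:z_0\le u<z_t\}|$. All nodes counted here lie in $\beta$. Since $P$ is nondecreasing, it suffices to prove the following when $t$ is a power of two:
$$P(t)\ge2^{-12}(t/q)^2L.\tag{10}$$

The trivial bound $P(t)\ge t$ gives (10) for $t\le2^{12}q^2/L$, and this range includes $t=1$. So assume that (10) holds for $t$, that $z_{2t}\in C$, and that $2t>2^{12}q^2/L$. We prove (10) for $2t$.

Let $d$ be the least integer with $2^d\ge L/P(t)$. Then $d\ge1$, and
$$2^d<2L/P(t)\le 2L/t<(L/q)^2<2^{h/4}.$$
In particular, $2d\le h$. Put $C^*=\{z_t,\dots,z_{2t}\}$.

Consider $u\in C^*$ and a node $v<u$ in $\beta$ with $v\not\ge z_0$. All nodes counted by $P(t)$ lie in $D(u)\setminus D(v)$. So (7) gives $\varphi_h(u)-\varphi_h(v)\ge P(t)$. If $u$ and $v$ shared a block of rank $h-d$, then (8) would give
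$$\varphi_{h-d}(u)-\varphi_{h-d}(v)\ge4^{-d}P(t)\ge8^{-d}L\ge m^{h-d},$$
contradicting Claim 6. Hence every predecessor of $u$ that shares with $u$ a block of rank at most $h-d$ is counted by $P(2t)$.

The blocks of rank $j$ cut $C^*$ into $n_j$ consecutive parts. Let $\Delta_j$ be the sum, over these parts, of the increase of $\varphi_j$ from the first node to the last. We have $\Delta_j\le n_jm^j\le L$. For $1\le j\le h-d$,
$$n_{j-1}\le2n_j+\Delta_j/m^{j-1},\qquad \Delta_{j-1}\le\tfrac34P(2t)+\tfrac14\Delta_j.$$
The first inequality follows from the definition of the children. The second follows from (8) and the previous paragraph, since distinct parts lie in distinct blocks.

So $f_j=n_jm^j+4\Delta_j$ satisfies $f_{h-d}\le5L$ and $f_{j-1}\le f_j/2+3P(2t)$. After $d$ steps,
$$n_{h-2d}\,m^{h-2d}\le f_{h-2d}\le5L/2^d+6P(2t)\le11P(2t).$$

By (9), each part of rank $h-2d$ has at most $2^{d/2}(q/L)\,m^{h-2d}$ nodes. Using (10) for $t$, we obtain
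$$t\ \le\ 11P(2t)\,2^{d/2}\,\frac qL\ \le\ 16P(2t)\,\frac qL\sqrt{\frac L{P(t)}}\ \le\ 2^{10}P(2t)\,\frac{q^2}{tL}.$$
This is (10) for $2t$. □

**Proof of Theorem 2:** Suppose $|\Lambda|\ge B^{1-\delta}$. Since $B^{1-\delta}\ge2\rho B$, the lineage $\Lambda$ is a piece of rank $K$ with excess at least $\rho$. There are at most $B$ nodes, so by Claim 8 some node $u$ satisfies
$$\sum_{v\in\Lambda}G(u,v)\ge g^{K-4}\rho^{88}.$$
By Claim 7 with $S=\Lambda$, some thread contains at least $g^{K-4}\rho^{88}/M$ nodes of $\Lambda$.

We have $g^K\ge B^{91\delta}$, $\rho=\Omega(B^{-\delta})$ and $M=O(KB^\delta)$. So this number is $\Omega(B^{2\delta}/K)$, which exceeds $B^\delta$ for large $B$. □

## A Implementing the Algorithm Efficiently

The first claim adapts the discretization in the appendix of [3].

**Claim 10.** *At the cost of a constant factor in the approximation, we may assume that there are at most $n^3$ options, and that they are closed intervals with distinct endpoints.*

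**Proof:** Open or half-open intervals can be shrunk slightly to closed ones without changing which pairs intersect.

Fill one machine greedily. At each step, consider the intervals of unscheduled jobs that lie strictly to the right of all chosen intervals, and choose one that ends first. Let $P$ be the set of right endpoints of the chosen intervals.

Every interval $I$ of a remaining job contains a point of $P$. Indeed, $I$ was a candidate at the step following the last point of $P$ to its left, or at the first step if there is no such point. The interval chosen at that step ends inside $I$.

Replace each such $I$ by the convex hull of $I\cap P$, and remove duplicates within each list. At most $n^3$ options remain, and the optimum does not increase.

Conversely, an original interval containing a time $t$ contains the nearest point of $P$ on one side of $t$, and so does its replacement. A schedule of load $z$ in the new instance therefore gives a schedule of the original instance on at most $2z+1$ machines.

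Finally, enlarge the intervals slightly so that all endpoints are distinct and no new pair intersects. This preserves the maximum load of every schedule. □

**Claim 11.** *In polynomial time, we can either certify that $\mathrm{OPT}>k$, or find a solution $x$ of (LP1) together with a solution of LP2($\mathcal A(x)$).*

**Proof:** Let $\mathcal K$ be the set of solutions $x$ of (LP1) that extend to a solution of LP2($\mathcal A$) for every family $\mathcal A\ni\emptyset$ of at most $N^8$ patterns. This is a polytope described by inequalities of polynomial encoding length. It contains every schedule on $k$ machines. Given a separation oracle, the ellipsoid method finds a point of such a polytope, or shows that it is empty, in polynomial time [7].

Run this method, and answer a query $x$ as follows.

* If $x$ violates (LP1), return a violated constraint.
* Otherwise, compute $\mathcal A(x)$ and solve LP2($\mathcal A(x)$) with $x$ fixed. If it is feasible, stop and output the solution.
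* If it is infeasible, a basic solution of the Farkas dual gives an inequality of polynomial encoding length that is violated by $x$. This inequality holds for every vector that extends to a solution for this same family of patterns. So it is valid for $\mathcal K$, and we return it.

If we never stop with a solution, the method concludes that $\mathcal K$ is empty. Then $\mathrm{OPT}>k$. □
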